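\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\len}{len}

\title[Zero-Sum MFTG with Costly Feedback]{Linear-Quadratic Zero-Sum Mean-Field Type Games with Costly Feedback: \\ Value and Randomized Strategies}
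\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Mean field type games, Zero sum games, Information structures, Rate-cost tradeoff.}

\begin{document}

\begin{abstract}
Two players with opposite objectives steer $N$ agents in $\RR^d$ for $T$ steps, with linear dynamics and an undiscounted quadratic utility. The maximizer sees the state. The minimizer sees the population mean and a public part of the noise, and pays for every further bit of feedback. Her encoder and decoder share a secret random key. We assume that the hidden noise is Gaussian (possibly zero), that the closed-loop Riccati equations have stabilizing saddle-point solutions, which also define the terminal utility, and a stabilizability condition. We prove that the upper and lower values per step agree up to $O(\log N/N+1/T)$. The limiting loss, relative to free feedback, is given by a minimization over one $d\times d$ matrix. We construct asymptotically optimal strategies for both players and determine the limiting tradeoff between bit rate and utility. For stable dynamics without hidden noise, the minimal rates of the two players both vanish exactly when the centered game is convex-concave in open loop. Scalar examples show that randomization is necessary.
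\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A zero-sum mean-field type game describes two decision makers who pull a large population in opposite directions. Such games model competing coalitions, and also robust control, where one player is a disturbance~\cite{BB}. Their outcome depends on how much each player sees of what the other does.

Carmona, Hamidouche, Lauri\`ere and Tan~\cite{CHLT} analyze the linear-quadratic model under two information structures. In closed loop the players see the state, and a saddle point is obtained from Riccati equations. In open loop they see only the noise, and a saddle point requires a convexity-concavity condition. When that condition fails, some feedback is indispensable. The closed-loop solution, however, asks for the exact state of every agent at every step. This raises the question of what lies between the two structures: how much feedback does a player need, and what is a given amount worth?

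For a single controller, the corresponding question is well understood. The data-rate theorem gives the number of bits needed for stabilization~\cite{TM,NE}. The tradeoff between information and quadratic cost is studied in~\cite{TSM,KH}, and Tanaka, Mohajerin Esfahani and Mitter~\cite{TEM} compute its directed-information form by a semidefinite program. Charging a price per bit is the starting point of rational inattention~\cite{Sims}.

Less is known against an adversary. Martins~\cite{Martins} shows that a fixed finite alphabet cannot give an unstable plant a finite gain. Okano and Ishii~\cite{OI} study stabilization under parametric uncertainty. Malik, Kostina and Hassibi~\cite{MKH} consider an $H_\infty$ criterion in which only the initial state is uncertain, with bounds that match for scalar plants at high rate. In these works no opponent plays a saddle-point strategy against the code. Such an opponent can make the state harder to describe, and can exploit the errors of the description.

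Here we solve the $N$-agent game of~\cite{CHLT}, without discounting, when the minimizer pays a price $\lambda$ per unit of information and the maximizer sees the state. The minimizer observes the mean for free and may randomize her code with a secret key. The noise she does not observe is Gaussian with covariance $\Sigma\succeq0$. We assume closed-loop solvability and stabilizability (Assumptions~\ref{as:ric} and~\ref{as:stab}), and use the closed-loop value function as terminal utility. As $N,T\to\infty$, her loss per step relative to free feedback, including the price paid, tends to
\[
\Phi(\lambda)=\inf_{M}\Big\{\tr(M\Sigma)+\frac\lambda2\sum_j\log^+\mathrm{eig}_j\big[(M+C^\top C)(FM^{-1}F^\top+GG^\top)\big]\Big\}.
\]
The infimum is over $M\succ0$ with $B_2^\top(P+M)B_2\preceq R_2$. The matrix $P$ solves the closed-loop Riccati equation, and $F,G,C$ are explicit functions of it, see~\eqref{eq:FGC}. The formula holds in every dimension and at every positive price, and the state weight may be indefinite. With no opponent it describes the LQG tradeoff. With no hidden noise it gives the rate that bridges open loop and closed loop. In scalar examples that rate is strictly below what any deterministic code needs.

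Two constructions carry the proof. The minimizer would like to describe a linear function of the state and of the opponent's simultaneous move. We show that, with unbiased quantization, a suitable function of the state alone does equally well. The maximizer passes the minimizer's past errors through a contraction and adds Gaussian noise. This confronts every code with the same Gauss-Markov source, and requires no access to the messages.

Several ingredients are borrowed. The splitting into mean and fluctuation follows~\cite{CHLT}. The quantizer combines Rogers' covering theorem~\cite{Rogers} with a random rotation, as in distributed mean estimation~\cite{DRIVE}. Our contractions come from Douglas' factorization argument~\cite{Douglas}, and the entropy bookkeeping is that of~\cite{TSM,TEM,KH}. Sums of logarithms of singular values, optimized over a metric, appear in state estimation in~\cite{KMP}. In channel coding, the use of random codes against an adversary goes back to~\cite{BBT}, and jammers that add Gaussian noise to a linear function of their observation appear in~\cite{Basar}.

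The plan is as follows. Section~\ref{sec:model} defines the game, and Section~\ref{sec:aux} reduces it to an estimation game. Sections~\ref{sec:one} and~\ref{sec:two} construct the two strategies. The main results are Theorems~\ref{th:value} and~\ref{th:region} in Section~\ref{sec:value}. Section~\ref{sec:link} relates them to open-loop and to deterministic strategies, and Section~\ref{sec:conc} lists what remains open.

\section{Model and Problem Formulation}\label{sec:model}

For a matrix $X$ and a symmetric, possibly indefinite, matrix $Q$, we write $|X|_Q^2=\tr(X^\top QX)$. The Frobenius and operator norms are $|X|$ and $\|X\|$. Linear maps act on matrices column by column. A matrix is \emph{stable} if its spectral radius is less than one. Logarithms are natural, and a binary string $m$ with $k$ digits has length $\len(m)=k\log2$. The letter $c$ denotes positive constants that may depend on the coefficients and on the fixed parameters of a statement, but not on $N$, $T$ or the strategies.

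\subsection{$N$-agent problem}

Let $N\ge2$. Agent $i$ has a state $x^i_t\in\RR^d$ and receives controls $u^i_{1,t},u^i_{2,t}\in\RR^\ell$ from the two players. A bar on a process denotes its average over the agents. The dynamics is
\[
x^i_{t+1}=Ax^i_t+\bar A\bar x_t+\sum_{j=1,2}\big(B_ju^i_{j,t}+\bar B_j\bar u_{j,t}\big)+\epsilon^0_{t+1}+\epsilon^i_{t+1}+\eta^i_{t+1},
\]
with $x^i_0=\epsilon^0_0+\epsilon^i_0+\eta^i_0$. The \emph{public noise} $\epsilon_t=(\epsilon^0_t,\dots,\epsilon^N_t)$ is centered, square integrable and independent over time. The \emph{hidden noises} $\eta^i_t$ are i.i.d.\ centered Gaussian vectors with covariance $\Sigma\succeq0$, independent of the public noise.

Write $\tilde A=A+\bar A$ and $\tilde B_j=B_j+\bar B_j$. Given symmetric $Q,\tilde Q$ and positive definite $R_j,\tilde R_j$, the instantaneous utility is
\begin{align*}
f(x,u_1,u_2)={}&\frac1N\sum_{i=1}^N\Big(|x^i-\bar x|^2_Q+|u^i_1-\bar u_1|^2_{R_1}-|u^i_2-\bar u_2|^2_{R_2}\Big)\\
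&+|\bar x|^2_{\tilde Q}+|\bar u_1|^2_{\tilde R_1}-|\bar u_2|^2_{\tilde R_2}.
\end{align*}
Player 1 minimizes and player 2 maximizes. The next two assumptions are in force throughout. The first is the undiscounted form of the closed-loop sufficient condition of~\cite{CHLT}.

\begin{assumption}\label{as:ric}
Let $B=[B_1,B_2]$. There is a symmetric matrix $P$ with
\[
\cN_1:=R_1+B_1^\top PB_1\succ0,\qquad \cN_2:=B_2^\top PB_2-R_2\prec0,
\]
such that, for $\cN=\diag(R_1,-R_2)+B^\top PB$,
\[
P=Q+A^\top PA-A^\top PB\cN^{-1}B^\top PA .
\]
The gains defined by $\binom{-K_1}{K_2}=-\cN^{-1}B^\top PA$ make $A-B_1K_1+B_2K_2$ stable. The same holds for $(\tilde A,\tilde B_j,\tilde Q,\tilde R_j)$, with $\bar P,\tilde\cN,L_1,L_2$ in place of $P,\cN,K_1,K_2$.
\end{assumption}

\begin{assumption}\label{as:stab}
The pair $(A,[B_2,\Sigma^{1/2}])$ is stabilizable.
\end{assumption}

Assumption~\ref{as:stab} holds if $A$ is stable or if $\Sigma\succ0$. The utility over the horizon $T\ge1$ is
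\[
J=\EE\Big[\sum_{t<T}f(x_t,u_{1,t},u_{2,t})+g(x_T)\Big],\qquad g(x)=\frac1N\sum_i|x^i-\bar x|^2_P+|\bar x|^2_{\bar P}.
\]
We denote by $J^*$ its value at the closed-loop saddle point
\[
u^i_{j,t}=(-1)^j\big(K_j(x^i_t-\bar x_t)+L_j\bar x_t\big).
\]

\subsection{Game with costly feedback}

The \emph{history} at time $t$ consists of the states and the public noise up to time $t$, and of both players' controls before time $t$. Each player has a private random \emph{key}. The two keys and the noises are mutually independent.

\begin{definition}
A strategy $\pi_1$ of player 1 consists of a measurable encoder and decoder.
\begin{itemize}
\item At time $t$, the encoder maps her key and the history to a message $m_t$ in a fixed prefix-free set of binary strings.
\item The decoder chooses $u_{1,t}$ from her key and $(m_s,\epsilon_s,\bar x_s)_{s\le t}$.
\end{itemize}
A strategy $\pi_2$ of player 2 chooses $u_{2,t}$ measurably from his key and the history. All strategies are required to have linear growth: $|u_{j,t}|$ is at most a multiple of $\sum_{s<t}(|u_{1,s}|+|u_{2,s}|)$ plus a square integrable function of the noises and the player's key.
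\end{definition}

Thus the players move simultaneously. The growth condition serves only to make every play square integrable. The \emph{loss} and the \emph{rate} of a pair of strategies are
\[
\cL(\pi_1,\pi_2)=\frac{J-J^*}{T},\qquad \cR(\pi_1,\pi_2)=\frac1{NT}\sum_{t<T}\EE\len(m_t).
\]
For a price $\lambda>0$, we study the zero-sum game with payoff $\cL+\lambda\cR$. If $\Sigma=0$ and nothing is sent, player 1 controls the fluctuations around the mean in open loop.

\section{Reduction to an estimation game}\label{sec:aux}

\subsection{Auxiliary processes}

Define
\begin{equation}\label{eq:FGC}
\begin{gathered}
C=\cN_1^{-1/2}B_1^\top P,\qquad \Omega=B_2^\top C^\top CB_2-\cN_2,\\
F=A+B_2K_2,\qquad G=B_2\Omega^{-1/2},\qquad H=CF,\qquad D=CG.
\end{gathered}
\end{equation}
Since $\cN_2\prec0$, we have $\Omega\succ0$ and $\|D\|<1$. The first block row of the equation for the gains reads $\cN_1K_1=B_1^\top PF$, so $H=\cN_1^{1/2}K_1$.

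Let $n=N-1$, and let $V\in\RR^{N\times n}$ have orthonormal columns orthogonal to $(1,\dots,1)$. Regarding the agents as columns, put
\[
y_t=x_tV,\quad u^{(y)}_{j,t}=u_{j,t}V,\quad \eta_t=(\eta^1_t,\dots,\eta^N_t)V,\quad v_t=\Omega^{1/2}(u^{(y)}_{2,t}-K_2y_t).
\]
The columns of $\eta_t$ are independent Gaussian vectors with covariance $\Sigma$, and they are independent of $\bar\eta_t$. We split $y_t=y^0_t+\xi_t$, where
\begin{equation}\label{eq:xi}
\xi_0=\eta_0,\qquad \xi_{t+1}=F\xi_t+Gv_t+\eta_{t+1}.
\end{equation}
The process $y^0$ is driven only by the public noise and by $u_1$, so the decoder knows it. Finally, let
\begin{equation}\label{eq:a}
b_t=-\cN_1^{1/2}u^{(y)}_{1,t}-Hy^0_t,\qquad a_t=H\xi_t+Dv_t-b_t .
\end{equation}
Choosing $u^{(y)}_{1,t}$ amounts to choosing $b_t$, and choosing $u^{(y)}_{2,t}$ amounts to choosing $v_t$. The history at time $t$ determines $(\xi_s,\eta_s)_{s\le t}$ and $(a_s)_{s<t}$.

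\begin{lemma}\label{le:square}
For every pair of strategies,
\[
\cL=\frac1{NT}\sum_{t<T}\EE\big[|a_t|^2-|v_t|^2\big]+\bar\cL,
\]
where $\bar\cL\le0$ if $\bar u_{1,t}=-L_1\bar x_t$ for all $t$, and $\bar\cL\ge0$ if $\bar u_{2,t}=L_2\bar x_t$ for all $t$.
\end{lemma}

\begin{proof}
We complete the square with the two Riccati equations. Up to a noise term that does not depend on the strategies, $\EE[f(x_t,u_{1,t},u_{2,t})+g(x_{t+1})-g(x_t)]$ equals
\[
\frac1N\EE\left|\binom{u^{(y)}_{1,t}+K_1y_t}{u^{(y)}_{2,t}-K_2y_t}\right|^2_{\cN}
+\EE\left|\binom{\bar u_{1,t}+L_1\bar x_t}{\bar u_{2,t}-L_2\bar x_t}\right|^2_{\tilde\cN}.
\]
By~\eqref{eq:FGC}, $|\binom\alpha\beta|^2_\cN=|\cN_1^{1/2}\alpha+CB_2\beta|^2-|\beta|^2_\Omega$. Hence the first quadratic form is $|a_t|^2-|v_t|^2$. The sign claims for the second follow from the signs of the diagonal blocks of $\tilde\cN$. It remains to sum over $t$.
\end{proof}

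The strategies constructed below use these closed-loop controls for the mean. We therefore only have to specify $b_t$, respectively $v_t$.

\subsection{A log-determinant program}

Consider any system $(F,G,H,D,\Sigma)$ with $\|D\|<1$. Put
\[
\cM=\{M\succ0:\ G^\top MG+D^\top D\preceq I\},\qquad
\cS(M)=\begin{pmatrix}M^{1/2}FM^{-1/2}&M^{1/2}G\\ HM^{-1/2}&D\end{pmatrix}.
\]
With $\sigma_j$ denoting singular values, define
\begin{equation}\label{eq:Phi}
r(M)=\sum_j\log^+\sigma_j(\cS(M)),\qquad \Phi(\lambda)=\inf_{M\in\cM}\big\{\tr(M\Sigma)+\lambda r(M)\big\}.
\end{equation}
For the system~\eqref{eq:FGC} we have $\cS(M)=\binom{M^{1/2}}{C}[FM^{-1/2},G]$, and the constraint reads $B_2^\top(P+M)B_2\preceq R_2$. So~\eqref{eq:Phi} is the formula of the introduction.

We will use a smooth version of this program. Let
\[
\cP(M)=\diag(M,I),\qquad \cQ(M)=[F,G]^\top M[F,G]+[H,D]^\top[H,D].
\]
In suitable coordinates $\cP(M)=I$ and $\cQ(M)=\diag(\sigma_j^2)$. We claim that
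\begin{equation}\label{eq:lift}
2r(M)=\min\{\log\det Y-\log\det M:\ Y\succeq\cP(M),\ Y\succeq\cQ(M)\},
\end{equation}
with the minimum attained at $Y=\diag(\max(\sigma_j^2,1))$ in those coordinates. Indeed, for a feasible $Y$, the principal block indexed by $\{\sigma_j>1\}$ has determinant at least $e^{2r(M)}$, and its Schur complement is at least $I$.

\begin{lemma}\label{le:convex}
The closure $\cK$ of
\[
\{(\rho,\delta):\ \rho\ge r(M),\ \delta\ge\tr(M\Sigma)\text{ for some }M\in\cM\}
\]
is convex.
\end{lemma}

\begin{proof}
The geometric mean $X_1\#X_2$ of two positive definite matrices is the largest symmetric $X$ such that $\left(\begin{smallmatrix}X_1&X\\X&X_2\end{smallmatrix}\right)\succeq0$. It is at most $(X_1+X_2)/2$, and its determinant is $(\det X_1\det X_2)^{1/2}$; see~\cite[Section 4.1]{Bhatia}.

Take $M_1,M_2\in\cM$, with minimizers $Y_1,Y_2$ in~\eqref{eq:lift}, and let $M=M_1\#M_2$. Then $M\in\cM$ and $2\tr(M\Sigma)\le\tr(M_1\Sigma)+\tr(M_2\Sigma)$. Moreover,
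\[
\begin{pmatrix}Y_1&\cQ(M)\\ \cQ(M)&Y_2\end{pmatrix}\succeq\begin{pmatrix}\cQ(M_1)&\cQ(M)\\ \cQ(M)&\cQ(M_2)\end{pmatrix}\succeq0,
\]
so $Y_1\#Y_2\succeq\cQ(M)$. The same argument applies to $\cP$. Hence $2r(M)\le r(M_1)+r(M_2)$. A closed midpoint convex set is convex.
\end{proof}

We now remove the modes that play no role. Write $\RR^d=X_1\oplus X_2\oplus X_3$, where $X_1\oplus X_2$ is the reachable subspace of $(F,[G,\Sigma^{1/2}])$, and $X_1$ is its intersection with the unobservable subspace of $(H,F)$. Then $F$ is block upper triangular, $G$ and $\Sigma$ have no component in $X_3$, and $H$ vanishes on $X_1$.

The \emph{reduced system} is $(F_{22},G_2,H_2,D,\Sigma_{22})$, of dimension $p=\dim X_2$. It is reachable and observable. Equations~\eqref{eq:xi} and~\eqref{eq:a} hold for it, with the same $a_t,b_t,v_t$, once $\xi_t$ and $\eta_t$ are replaced by their components in $X_2$. We write $\Phi^\circ$ for its function~\eqref{eq:Phi}, with $\Phi^\circ=0$ if $p=0$.

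\begin{lemma}\label{le:reduce}
For $\lambda>0$, the infimum $\Phi^\circ(\lambda)$ is attained, and $\Phi(\lambda)\le\Phi^\circ(\lambda)$.
\end{lemma}

\begin{proof}
We first work in the reduced system and drop the block indices. On a sublevel set of the objective there is $k$ with $\tr(M\Sigma)\le k$ and $\|\cS(M)\|^2\le k$. Thus $H^\top H+F^\top MF\preceq kM$. Iterating gives
\[
M\succeq\sum_{j<p}k^{-j-1}(HF^j)^\top HF^j,\qquad \tr\big(MF^j(GG^\top+\Sigma)(F^j)^\top\big)\le k^j(\ell+k).
\]
By observability and reachability, $M$ stays in a compact set of positive definite matrices. So a minimizer $M$ exists.

Return to the full system. On $X_1$ we have $K_1=0$, so $F$ agrees there with the stable matrix $F-B_1K_1$. Hence $F_{11}$ is stable. The block $F_{33}$ is stable by Assumption~\ref{as:stab}. Choose bases of $X_1$ and $X_3$ in which these blocks are contractions. For $0<\theta<1$, let $M_\varepsilon=\diag(\varepsilon^2I,\theta M,\varepsilon^{-2}I)$. Since $\|D\|<1$, this matrix is in $\cM$ for small $\varepsilon$.

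As $\varepsilon\to0$, $\cS(M_\varepsilon)$ tends to the direct sum of $F_{11}$, $F_{33}$ and the reduced matrix $\cS(\theta M)$. Also $\tr(M_\varepsilon\Sigma)\to\theta\tr(M\Sigma_{22})$. Letting $\theta\to1$ gives the inequality.
\end{proof}

\section{Strategy of the first player}\label{sec:one}

In this section the system may be either the full or the reduced one.

\subsection{Two lemmas}

We use Rogers' theorem~\cite{Rogers}: there is an absolute constant $c_0$ such that, for $s>1$, the unit ball of $\RR^n$ is covered by at most $c_0n^{5/2}s^n$ balls of radius $1/s$. Rogers treats $n\ge9$, and the elementary bound $(3s)^n$ covers the other dimensions.

\begin{lemma}[Unbiased quantizer]\label{le:quant}
Fix $\sigma>1$. For every $n$ there is a prefix-free code, using randomness shared by encoder and decoder, that maps $x\in\RR^n$ to a message $m$ and a reconstruction $\hat x$ with $\EE\hat x=x$ and $|\hat x|\le c(1+|x|)$. For every $\lambda\ge0$ and every $x$, it satisfies
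\[
\EE|\hat x-x|^2+\lambda\EE\len(m)\le\frac{|x|^2}{\sigma^2-1}+\lambda n\log\sigma+c\log(n+1),
\]
where $c$ depends only on $\sigma$ and $\lambda$.
\end{lemma}

\begin{proof}
Let $s=\sigma e^{1/n}$, and normalize the nonzero centers of Rogers' covering. This gives at most $ec_0n^{5/2}\sigma^n$ unit vectors, and a measurable choice $z(u)$ among them such that $u\cdot z(u)\ge(1-s^{-2})^{1/2}$ for every unit vector $u$.

Let $U$ be a shared Haar distributed orthogonal matrix. The vector $\EE[U^\top z(Uu)]$ is invariant under the orthogonal maps that fix $u$. It therefore equals $\alpha u$, where $\alpha\ge(1-s^{-2})^{1/2}$ does not depend on $u$.

Define $\theta$ by $(1+\theta)^3=(1-s^{-2})/(1-\sigma^{-2})$, so that $1/(cn)\le\theta\le c$. Consider the grid $\varrho_0=0$, $\varrho_k=(1+\theta)^{k-1}$ for $k\ge1$. Independently of $U$, round $|x|$ to one of its two neighbors $\varrho_K$ in the grid, with $\EE\varrho_K=|x|$. Set
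\[
\hat x=\alpha^{-1}\varrho_K\,U^\top z(Ux/|x|),
\]
and $\hat x=0$ if $x=0$. This is unbiased, and $\varrho_K^2\le(1+\theta)^2|x|^2+1$. Hence
\[
\EE|\hat x-x|^2=\frac{\EE\varrho_K^2}{\alpha^2}-|x|^2\le\frac{|x|^2}{\sigma^2-1}-\frac\theta{1+\theta}|x|^2+c.
\]
The message consists of $K$, in a prefix-free code of length at most $2\log(K+1)+c$, followed by the index of $z$. Since $K\le cn(1+|x|)$,
\[
\len(m)\le n\log\sigma+c\log(n+1)+2\log(1+|x|).
\]
Finally, $2\lambda\log(1+|x|)-\frac\theta{1+\theta}|x|^2\le c\log(n+1)$ for all $x$.
\end{proof}

Fix $M\in\cM$ and a singular value decomposition $\cS(M)=\sum_j\sigma_jo_jq_j^\top$. Let $\cJ=\{j:\sigma_j>1\}$. The expanding coordinates $q_j^\top(e,v)$, $j\in\cJ$, involve the move $v$, which the encoder has not seen. The next lemma replaces them by functions of $e$.

\begin{lemma}\label{le:functionals}
There are linear functionals $\varphi_j$, $j\in\cJ$, such that for all vectors $e,v$,
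\[
\Big|\cS(M)\binom ev-\sum_{j\in\cJ}o_j\varphi_j(e)\Big|^2+\sum_{j\in\cJ}\frac{\varphi_j(e)^2}{\sigma_j^2-1}\le|e|^2+|v|^2 .
\]
\end{lemma}

\begin{proof}
For $\chi=(e,v)$, let $\chi_j=q_j^\top\chi$ and
\[
\alpha(\chi)=\big((\sigma_j^2-1)^{1/2}\chi_j\big)_{j\in\cJ},\qquad \beta(\chi)=\big((1-\sigma_j^2)^{1/2}\chi_j\big)_{j\notin\cJ}.
\]
Then $|\cS(M)\chi|^2-|\chi|^2=|\alpha|^2-|\beta|^2$. Since $M\in\cM$, this is nonpositive when $e=0$. So $\beta(0,v)\mapsto\alpha(0,v)$ is a well-defined contraction. Extend it by zero on the orthogonal complement of its domain, and call the extension $\Delta$.

The linear map $\psi=\alpha-\Delta\beta$ vanishes when $e=0$, so it depends on $e$ only. Put $\varphi_j=(1-\sigma_j^{-2})^{1/2}\psi_j$. For $j\in\cJ$,
\[
(\sigma_j\chi_j-\varphi_j)^2+\frac{\varphi_j^2}{\sigma_j^2-1}=\sigma_j^2\chi_j^2-2\alpha_j\psi_j+\psi_j^2=\chi_j^2+(\alpha_j-\psi_j)^2 .
\]
The left side in the statement thus equals $|\chi|^2+|\Delta\beta|^2-|\beta|^2\le|\chi|^2$.
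\end{proof}

\subsection{Upper bound}

\begin{proposition}\label{pr:upper}
For every $M\in\cM$ there is a strategy $\pi_1^M$, not depending on $T$ or $\lambda$, such that for every $\lambda\ge0$ and every $\pi_2$,
\[
(\cL+\lambda\cR)(\pi_1^M,\pi_2)\le\tr(M\Sigma)+\lambda r(M)+c\,\frac{\log N}N .
\]
\end{proposition}

\begin{proof}
Encoder and decoder keep a prediction $\hat\xi_t$, starting from $\hat\xi_0=0$. The encoder computes $e_t=M^{1/2}(\xi_t-\hat\xi_t)$. For each $j\in\cJ$, it sends the row vector $\varphi_j(e_t)\in\RR^n$ through Lemma~\ref{le:quant} with $\sigma=\sigma_j$, using a fresh part of the key. From the reconstructions $\hat\varphi_{j,t}$, the decoder defines $\hat\xi_{t+1}$ and $b_t$ by
\[
\binom{M^{1/2}(\hat\xi_{t+1}-F\hat\xi_t)}{b_t-H\hat\xi_t}=\sum_{j\in\cJ}o_j\hat\varphi_{j,t}.
\]
This strategy has linear growth. By~\eqref{eq:xi} and~\eqref{eq:a},
\[
\binom{e_{t+1}-M^{1/2}\eta_{t+1}}{a_t}=\cS(M)\binom{e_t}{v_t}-\sum_{j\in\cJ}o_j\hat\varphi_{j,t}.
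\]
The fresh part of the key is independent of $(e_t,v_t)$, so the quantization errors are centered given this pair. The vectors $o_j$ are orthonormal, and $\eta_{t+1}$ is independent of everything up to time $t$. Lemmas~\ref{le:quant} and~\ref{le:functionals} therefore give
\begin{multline*}
\EE\big[|e_{t+1}|^2+|a_t|^2+\lambda\len(m_t)\big]\\
\le\EE\big[|e_t|^2+|v_t|^2\big]+n\tr(M\Sigma)+\lambda nr(M)+c\log N .
\end{multline*}
We sum over $t<T$, use $\EE|e_T|^2\ge n\tr(M\Sigma)=\EE|e_0|^2$, and apply Lemma~\ref{le:square}.
\end{proof}

\section{Strategy of the second player}\label{sec:two}

Throughout this section, $(F,G,H,D,\Sigma)$ is the reduced system. We fix $\lambda>0$, set $\kappa=\lambda/2$, and let $M$ attain $\Phi^\circ(\lambda)$.

\subsection{Optimality conditions}

The multipliers of the program will describe a Gauss-Markov source. The matrices $Z^-$ and $Z$ below play the role of its error covariances before and after a message.

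\begin{lemma}\label{le:kkt}
There exist matrices $Z,Z^-\succeq0$ with a common range $\cU\subset\RR^p\times\RR^\ell$, a linear map $S:\cU\to\RR^{p+\ell}$, matrices $\Gamma\in\RR^{\ell\times p}$ and $\Xi,\Xi'\succeq0$, and a contraction $O$ of $\RR^\ell\times\RR^{p+\ell}$, with the following properties. We write $\cA=\binom I\Gamma[F,G]$, and take inverses and determinants of $Z,Z^-$ on $\cU$.
\begin{enumerate}
\item[(a)] $Z^-=\cA Z\cA^\top+\binom I\Gamma(G\Xi G^\top+\Sigma)\binom I\Gamma^\top+\diag(0,\Xi')$. In particular, $\cA\cU\subset\cU$.
\item[(b)] $(I-D^\top D-G^\top MG)\Xi=0$ and $\log\det Z^--\log\det Z=2r(M)$.
\item[(c)] For $\chi=(e,v)\in\cU$, we have $\kappa|\chi|^2_{(Z^-)^{-1}}=|e|^2_M+|v|^2+|S\chi|^2$.
\item[(d)] For $\chi=(e,v)\in\cU$ and $\omega=(He+Dv,S\chi)$, we have
\[
O\omega=\big(\Gamma(Fe+Gv),S\cA\chi\big),\qquad |\omega|^2-|O\omega|^2=\kappa|\chi|^2_{Z^{-1}}-\kappa|\cA\chi|^2_{(Z^-)^{-1}} .
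\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Y$ be the minimizer described after~\eqref{eq:lift}. The pair $(M,Y)$ minimizes the smooth function $\tr(M\Sigma)+\kappa(\log\det Y-\log\det M)$ subject to
\[
Y\succeq\cP(M),\qquad Y\succeq\cQ(M),\qquad G^\top MG+D^\top D\preceq I.
\]
These are linear matrix inequalities, and they hold strictly for $M$ small and $Y$ large. Hence there are multipliers $\Lambda,Z,\Xi\succeq0$, one for each constraint, which satisfy complementary slackness and stationarity. Put $Z^-=\kappa\cP(M)^{-1}-\Lambda$. Stationarity in $Y$ and in $M$ reads
\begin{equation}\label{eq:kkt}
\Lambda+Z=\kappa Y^{-1},\qquad Z^-_{11}=[F,G]Z[F,G]^\top+G\Xi G^\top+\Sigma,
\end{equation}
where $Z^-_{11}$ is the upper left $p\times p$ block.

Use the coordinates in which $\cP(M)=I$ and $\cQ(M)=\diag(\sigma_j^2)$, with the multipliers transforming as covariances. Group the indices according to $\sigma_j>1$, $\sigma_j=1$ and $\sigma_j<1$. By complementary slackness, $\Lambda$ vanishes on the first group and $Z$ on the third. The first equation of~\eqref{eq:kkt} then forces
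\[
Z=\diag\big(\kappa\diag(\sigma_j^{-2}),Z_0,0\big),\qquad Z^-=\diag(\kappa I,Z_0,0),
\]
for some $0\preceq Z_0\preceq\kappa I$. So $Z$ and $Z^-$ have the same range $\cU$, and (b) holds.

The form $\kappa Z_0^{-1}-I$ is nonnegative on the range of $Z_0$. Extend it by zero on the first group, and write it as $|S\chi|^2$. This gives (c), and also
\begin{equation}\label{eq:post}
\kappa|\chi|^2_{Z^{-1}}=|Fe+Gv|^2_M+|He+Dv|^2+|S\chi|^2,\qquad\chi=(e,v)\in\cU .
\end{equation}

Since $Z^-\succeq0$, taking a Schur complement gives $\Gamma$ and $\Xi'\succeq0$ with $Z^-=\binom I\Gamma Z^-_{11}\binom I\Gamma^\top+\diag(0,\Xi')$. With~\eqref{eq:kkt}, this is (a).

By (a), the map $(Z^-)^{-1/2}\cA Z^{1/2}$ is a contraction of $\cU$. Together with~\eqref{eq:post}, and (c) applied to $\cA\chi$, this yields
\[
0\le\kappa|\chi|^2_{Z^{-1}}-\kappa|\cA\chi|^2_{(Z^-)^{-1}}=|\omega|^2-|\Gamma(Fe+Gv)|^2-|S\cA\chi|^2 .
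\]
Hence the first formula in (d) defines a contraction on the subspace of such vectors $\omega$, and the second formula holds. We extend $O$ by zero on the orthogonal complement.
\end{proof}

\subsection{Lower bound}

Suppose $p\ge1$ and $T>2p$, and let $T_0=T-p$. The key of player 2 contains independent matrices $\zeta_t,\zeta'_t\in\RR^{\ell\times n}$ whose columns are i.i.d.\ centered Gaussian, with covariances $\Xi$ and $\Xi'$. Set
\[
\nu'_{t+1}=G\zeta_t+\eta_{t+1},\qquad \nu''_{t+1}=\Gamma\nu'_{t+1}+\zeta'_{t+1},\qquad \nu_{t+1}=(\nu'_{t+1},\nu''_{t+1}).
\]
By Lemma~\ref{le:kkt}(a), the columns of $\nu_{t+1}$ have covariance $Z^--\cA Z\cA^\top$ and lie in $\cU$. The strategy $\pi_2^\lambda$ has three phases.
\begin{enumerate}
\item For $t<p$, the entries of $v_t$ are independent standard Gaussian variables. At time $p$, two registers $w_p\in\RR^{\ell\times n}$ and $s_p\in\RR^{(p+\ell)\times n}$ are filled with further such variables.
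\item For $p\le t<T_0$, player 2 plays $v_t=w_t+\zeta_t$. At time $t+1$ he forms $\omega_t=(a_t-D\zeta_t,s_t)$ and sets
\begin{equation}\label{eq:register}
(w_{t+1},s_{t+1})=O\omega_t+(\nu''_{t+1},S\nu_{t+1}).
\end{equation}
\item For $t\ge T_0$, he plays $v_t=0$.
\end{enumerate}
This strategy is linear in the history and the key. If $p=0$ or $T\le2p$, we let $\pi_2^\lambda$ play $v_t=0$ throughout.

\begin{proposition}\label{pr:lower}
For every strategy $\pi_1$,
\[
(\cL+\lambda\cR)(\pi_1,\pi_2^\lambda)\ge\Phi^\circ(\lambda)-\frac cN-\frac cT,\qquad \cL(\pi_1,\pi_2^\lambda)\ge-c .
\]
\end{proposition}

\begin{proof}
If $p=0$ or $T\le2p$, then $\cL\ge0$ and the claim is immediate. We assume otherwise.

\emph{Step 1: a source that player 1 cannot influence.}
Let $X_t=(\xi_t,w_t,s_t)$, and let $\iota\chi=(\chi,S\chi)$ for $\chi\in\cU$. By reachability, the columns of $X_p$ are i.i.d.\ nondegenerate Gaussian vectors. Write $X_p=\iota\chi_p+X'$, where the columns of $X'$ are orthogonal to $\iota\cU$, and define
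\[
\chi_{t+1}=\cA\chi_t+\nu_{t+1},\qquad p\le t<T_0 .
\]
Let $\cG_t$ be generated by the key of player 1, the entire sequences $\epsilon$ and $\bar\eta$, the matrix $X'$, and $m_0,\dots,m_t$. Since $\bar u_{2,t}=L_2\bar x_t$, induction shows that $\bar x_t$, $u_{1,t}$ and $b_t$ are $\cG_t$-measurable.

We have $\omega_t=(H\xi_t+Dw_t-b_t,s_t)$. Thus, in the second phase,
\[
X_{t+1}=\big(F\xi_t+Gw_t,\ O(H\xi_t+Dw_t-b_t,s_t)\big)+\iota\nu_{t+1}.
\]
By Lemma~\ref{le:kkt}(d), the part of this recursion that is linear in $X_t$ maps $\iota\chi$ to $\iota\cA\chi$. It follows by induction that
\begin{equation}\label{eq:known}
X_t-\iota\chi_t\ \text{ is $\cG_{t-1}$-measurable for }p\le t\le T_0 .
\end{equation}
The triple $(\zeta_t,\eta_{t+1},\zeta'_{t+1})$ is independent of $(\cG_t,X_t,\chi_t)$, because the encoder does not see the simultaneous move.

\emph{Step 2: energy balance.}
Let $\cE_t=\EE[|w_t|^2+|s_t|^2]$ and $p\le t<T_0$. By independence and Lemma~\ref{le:kkt}(b),
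\[
\EE\big[|a_t|^2-|v_t|^2\big]=\EE|\omega_t|^2-\cE_t-\EE|G\zeta_t|^2_M .
\]
By~\eqref{eq:register} and Lemma~\ref{le:kkt}(c),
\[
\cE_{t+1}=\EE|O\omega_t|^2+\kappa\EE|\nu_{t+1}|^2_{(Z^-)^{-1}}-\EE|G\zeta_t|^2_M-n\tr(M\Sigma).
\]
Subtracting, we obtain
\begin{multline}\label{eq:energy}
\EE\big[|a_t|^2-|v_t|^2\big]-\cE_{t+1}+\cE_t\\
=n\tr(M\Sigma)+\EE\big[|\omega_t|^2-|O\omega_t|^2\big]-\kappa\EE|\nu_{t+1}|^2_{(Z^-)^{-1}} .
\end{multline}
The right side is at least $-cn$. The first phase contributes at least $-cn$, the third contributes a nonnegative amount, and $\cE_p\le cn$. With Lemma~\ref{le:square}, this proves $\cL\ge-c$.

Let $\tilde\chi_t=\chi_t-\EE[\chi_t|\cG_t]$. By~\eqref{eq:known},
\[
\omega_t-\EE[\omega_t|\cG_t]=([H,D]\tilde\chi_t,S\tilde\chi_t).
\]
The form $|\omega|^2-|O\omega|^2$ is nonnegative, so subtracting a conditional mean cannot increase its expectation. By Lemma~\ref{le:kkt}(d), the right side of~\eqref{eq:energy} is therefore at least
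\begin{equation}\label{eq:gap}
n\tr(M\Sigma)+\kappa\EE|\tilde\chi_t|^2_{Z^{-1}}-\kappa\EE|\cA\tilde\chi_t+\nu_{t+1}|^2_{(Z^-)^{-1}} .
\end{equation}

\emph{Step 3: entropy balance.}
We may now assume $\cR<\infty$. Let $h_t^-=h(\chi_t|\cG_{t-1})$ and $h_t=h(\chi_t|\cG_t)$ be the differential entropies on $\cU^n$, taken to be zero if $\cU=\{0\}$. We use the following standard facts~\cite{CT}:
\begin{itemize}
\item the entropy of a prefix-free message is at most its expected length;
\item relative entropy is nonnegative and does not increase under a Markov kernel.
\end{itemize}
The first fact, with $h(\chi_p|X')\ge-cn$, gives
\begin{equation}\label{eq:kraft}
h_p^-\ge-cn-\sum_{t<p}\EE\len(m_t),\qquad h_t\ge h_t^--\EE\len(m_t).
\end{equation}
The kernel $\chi\mapsto\cA\chi+\nu_{t+1}$ maps the centered Gaussian law with column covariance $Z$ to the one with column covariance $Z^-$. Comparing the conditional law of $\tilde\chi_t$ given $\cG_t$ with the former, the second fact gives
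\begin{multline*}
-h_t+\tfrac12\EE|\tilde\chi_t|^2_{Z^{-1}}+\tfrac n2\log\det Z\\
\ge-h^-_{t+1}+\tfrac12\EE|\cA\tilde\chi_t+\nu_{t+1}|^2_{(Z^-)^{-1}}+\tfrac n2\log\det Z^- .
\end{multline*}
These inequalities and the finiteness of second moments also show, by induction, that all the entropies are finite. By Lemma~\ref{le:kkt}(b), the quantity~\eqref{eq:gap} is at least $n\Phi^\circ(\lambda)+\lambda(h_t-h^-_{t+1})$. With $\Psi_t=\cE_t-\lambda h_t^-$, we conclude that for $p\le t<T_0$,
\begin{equation}\label{eq:step}
\EE\big[|a_t|^2-|v_t|^2+\lambda\len(m_t)\big]\ge n\Phi^\circ(\lambda)+\Psi_{t+1}-\Psi_t .
\end{equation}

\emph{Step 4: the first and last phases.}
By~\eqref{eq:kraft},
\begin{equation}\label{eq:first}
\sum_{t<p}\EE\big[|a_t|^2-|v_t|^2+\lambda\len(m_t)\big]\ge\Psi_p-cn .
\end{equation}
Let $\cH$ be generated by $\cG_{T-1}$ and $(\eta_t)_{t>T_0}$, and write $\chi_{T_0}-\EE[\chi_{T_0}|\cH]=(\tilde e,\tilde w)$. For $k<p$, the difference $a_{T_0+k}-HF^k\xi_{T_0}$ is $\cH$-measurable. Using~\eqref{eq:known}, we get
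\[
\cE_{T_0}+\sum_{k<p}\EE|a_{T_0+k}|^2\ge\EE\Big[|\tilde w|^2+\sum_{k<p}|HF^k\tilde e|^2\Big]\ge\lambda h(\chi_{T_0}|\cH)-cn .
\]
For the last inequality, note that the quadratic form in the middle is positive definite by observability. The inequality is then the nonnegativity of relative entropy with respect to the Gaussian density proportional to the exponential of $-1/\lambda$ times this form.

The noises after $T_0$ are independent of $(\chi_{T_0},\cG_{T_0-1})$. Hence $h(\chi_{T_0}|\cH)\ge h^-_{T_0}-\sum_{T_0\le t<T}\EE\len(m_t)$, and
\begin{equation}\label{eq:last}
\sum_{T_0\le t<T}\EE\big[|a_t|^2+\lambda\len(m_t)\big]\ge-\Psi_{T_0}-cn .
\end{equation}
Adding~\eqref{eq:step}, \eqref{eq:first} and~\eqref{eq:last} gives a total of at least $(T-2p)n\Phi^\circ(\lambda)-cn$. We divide by $NT$ and apply Lemma~\ref{le:square}.
\end{proof}

\section{Value of the game}\label{sec:value}

From now on $\cM$, $r$, $\Phi$ and $\cK$ refer to the full system~\eqref{eq:FGC}.

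\begin{theorem}\label{th:value}
Let Assumptions~\ref{as:ric} and~\ref{as:stab} hold, and let $\lambda>0$. There is a constant $c$ such that, for all $N\ge2$ and $T\ge1$,
\[
\Phi(\lambda)-\frac cN-\frac cT\le\sup_{\pi_2}\inf_{\pi_1}(\cL+\lambda\cR)\le\inf_{\pi_1}\sup_{\pi_2}(\cL+\lambda\cR)\le\Phi(\lambda)+c\,\frac{\log N}N .
\]
The lower bound is guaranteed by $\pi_2^\lambda$. The upper bound is guaranteed by $\pi_1^M$, where $M$ is a minimizer for the reduced system.
\end{theorem}

\begin{proof}
Propositions~\ref{pr:upper} and~\ref{pr:lower}, applied to the reduced system, give the statement with $\Phi^\circ$ in place of $\Phi$. For $M\in\cM$ in the full system, play $\pi_1^M$ against $\pi_2^\lambda$ and let $N,T\to\infty$. The same two propositions give $\Phi^\circ(\lambda)\le\tr(M\Sigma)+\lambda r(M)$. With Lemma~\ref{le:reduce}, we obtain $\Phi^\circ=\Phi$.
\end{proof}

\begin{remark}
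The proof of Proposition~\ref{pr:upper} uses only the secrecy of the current part of the key, and $\pi_2^\lambda$ uses no message. So the theorem is unchanged if past messages and the used parts of her key are shown to player 2. Note also that $\Phi$ depends neither on the public noise nor on the coefficients governing the mean.
\end{remark}

We next replace the price by a constraint on the rate. A bounded number of bits cannot follow moves of arbitrary size; compare~\cite{Martins}. We therefore waive the constraint against opponents who give away an arbitrarily large amount of utility.

\begin{definition}\label{de:ach}
A pair $(\rho,\delta)\in\RR^2$ is \emph{achievable} if, for all $\varepsilon,\beta>0$ and all large enough $N$ and $T$, there is a strategy $\pi_1$ such that for every $\pi_2$,
\[
\cL\le\delta+\varepsilon,\qquad\text{and}\qquad \cR\le\rho+\varepsilon\ \text{ whenever }\ \cL\ge-\beta .
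\]
\end{definition}

\begin{theorem}\label{th:region}
Under Assumptions~\ref{as:ric} and~\ref{as:stab}, the set of achievable pairs is $\cK$. In particular, no finite loss is achievable at a rate below
\[
\rho^*=\inf_{M\in\cM}r(M).
\]
If $\Sigma=0$, then zero loss is achievable at the rate $\rho^*$, and $\Phi(\lambda)=\lambda\rho^*$.
\end{theorem}

\begin{proof}
Let $M\in\cM$. Proposition~\ref{pr:upper} with $\lambda=0$ gives $\cL\le\tr(M\Sigma)+o(1)$ for the strategy $\pi_1^M$. If $\cL\ge-\beta$, the same proposition gives
\[
\cR\le r(M)+\frac{\beta+\tr(M\Sigma)}\lambda+o(1)
\]
for each fixed $\lambda>0$. Taking $\lambda$ large shows that $(r(M),\tr(M\Sigma))$ is achievable. Hence so is every point of $\cK$.

Conversely, let $(\rho,\delta)$ be achievable. Take $\beta$ larger than the constant of Proposition~\ref{pr:lower}, and let player 2 use $\pi_2^\lambda$. This gives $\delta+\lambda\rho\ge\Phi(\lambda)$ for every $\lambda>0$.

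Suppose $(\rho,\delta)\notin\cK$. By Lemma~\ref{le:convex}, some linear form is smaller at $(\rho,\delta)$ than its infimum over $\cK$. Its coefficients are nonnegative, because $\cK$ is closed upwards. Since $\cK\subset[0,\infty)^2$, they can be increased slightly so that both are positive. Then $\delta+\lambda\rho<\Phi(\lambda)$ for some $\lambda>0$, a contradiction.
\end{proof}

\section{Connection with open-loop and deterministic strategies}\label{sec:link}

\subsection{The convexity-concavity condition}

Let $A$ be stable and $\Sigma=0$. Write $\rho_1^*=\rho^*$. Let $\rho_2^*$ be the same quantity when player 2 is the one who pays, obtained by exchanging the players and changing the sign of the utility.

For deterministic square summable controls, put
\[
W(y;u_1,u_2)=\sum_{t\ge0}\big(|y_t|_Q^2+|u_{1,t}|^2_{R_1}-|u_{2,t}|^2_{R_2}\big),
\]
where $y_0=y$ and $y_{t+1}=Ay_t+B_1u_{1,t}+B_2u_{2,t}$. For the centered part of the game, without discounting, the convexity-concavity condition of~\cite{CHLT} is
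\begin{equation}\label{eq:cc}
W(0;u_1,0)\ge0\ge W(0;0,u_2)\qquad\text{for all }u_1,u_2 .
\end{equation}

\begin{proposition}
Let Assumption~\ref{as:ric} hold, with $A$ stable and $\Sigma=0$. Then $\rho_1^*=\rho_2^*=0$ if and only if~\eqref{eq:cc} holds.
\end{proposition}

\begin{proof}
We first show that $\rho_1^*=0$ is equivalent to
\begin{equation}\label{eq:gain}
\sum_{t<T}\big(|H\xi_t+Dv_t|^2-|v_t|^2\big)\le0\qquad\text{for all $T$ and $v$},
\end{equation}
where $\xi_0=0$ and $\xi_{t+1}=F\xi_t+Gv_t$. If $\rho_1^*=0$, then $\Phi^\circ(1)=0$. So $\|\cS(M)\|\le1$ for some $M$ in the reduced system, and~\eqref{eq:gain} follows by telescoping. If~\eqref{eq:gain} holds, sending nothing and playing $b_t=0$ gives $\cL\le0$. Theorem~\ref{th:value} then gives $\rho_1^*=0$.

By the identity used in Lemma~\ref{le:square}, \eqref{eq:gain} says that
\begin{equation}\label{eq:gain2}
\sum_{t<T}\big(|y_t|_Q^2-|u_{2,t}|^2_{R_2}\big)+|y_T|_P^2\le0\qquad\text{whenever }y_0=0,\ u_1=0 .
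\end{equation}
Letting $T\to\infty$ gives the second inequality of~\eqref{eq:cc}. Symmetrically, $\rho_2^*=0$ gives the first.

Now assume~\eqref{eq:cc}. Let $(u_1^*,u_2^*)$ be the controls generated by the closed-loop gains from a state $y$. The same completion of squares shows that
\[
W(y;u_1,u_2)=|y|_P^2+W(0;u_1-u_1^*,u_2-u_2^*).
\]
In particular, $W(y;0,u_2^*)\ge|y|_P^2$. Given $u_2$ before time $T$, continue it by the control $u_2^*$ associated with $y_T$. The left side of~\eqref{eq:gain2} is then at most $W(0;0,u_2)\le0$. Hence $\rho_1^*=0$, and $\rho_2^*=0$ by symmetry.
\end{proof}

\subsection{The scalar case}

Let $d=\ell=1$ and $FD\ne0$. Then
\[
r(M)=\tfrac12\log^+\big[(M+C^2)(F^2/M+G^2)\big],\qquad 0<G^2M\le1-D^2 .
\]
The product in brackets is smallest at $G^2M=\min(|FD|,1-D^2)$. Therefore
\[
\rho^*=\begin{cases}\log^+(|F|+|D|)&\text{if }|FD|\le1-D^2,\\[2pt]
\frac12\log\big(1+\frac{F^2}{1-D^2}\big)&\text{otherwise.}\end{cases}
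\]
For $\Sigma>0$ and $0<G^2\delta/\Sigma\le\min(|FD|,1-D^2)$, the least rate that achieves the loss $\delta$ is
\[
\tfrac12\log^+\Big[\Big(1+\frac{C^2\Sigma}\delta\Big)\Big(F^2+\frac{G^2\delta}\Sigma\Big)\Big].
\]
Setting $G=0$ in this expression gives the scalar LQG formula of~\cite{TSM,KH}.

A strategy is called deterministic if it does not use its key.

\begin{proposition}
Let Assumption~\ref{as:ric} hold, with $d=\ell=1$, $FD\neq0$ and $|F|+|D|>1$. Then $\rho_0:=\log\frac{|F|}{1-|D|}>\rho^*$. For every $\lambda>0$ and every deterministic $\pi_1$,
\[
\sup_{\pi_2}(\cL+\lambda\cR)\ge\lambda\rho_0-\frac cN-\frac cT .
\]
Thus deterministic strategies fail to approach the value for all large $\lambda$, and for all $\lambda>0$ if $\Sigma=0$.
\end{proposition}

\begin{proof}
In the first case of the formula for $\rho^*$,
\[
e^{\rho_0}-e^{\rho^*}=\frac{|D|(|F|+|D|-1)}{1-|D|}>0.
\]
In the second case,
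\[
e^{2\rho_0}-e^{2\rho^*}=\frac{2|D|F^2}{(1-|D|)^2(1+|D|)}-1>\frac{2(1+|D|)}{|D|}-1>0 .
\]

Here $p=1$, and we may assume $T>2$. Against a deterministic strategy, player 2 can compute $b_t$ from the history. Let him play a standard Gaussian $v_0$, then
\[
v_t=\frac{\operatorname{sign}(D)}{1-|D|}(H\xi_t-b_t),\qquad 1\le t<T-1,
\]
and finally $v_{T-1}=0$. In the middle phase $|v_t|=|a_t|$. Since $GH=DF$, the difference $\xi_{t+1}-\frac F{1-|D|}\xi_t-\eta_{t+1}$ is a multiple of $b_t$.

Use the notation of Proposition~\ref{pr:lower} with $\chi_t=\xi_t$, and without the registers and $X'$. Then $h^-_{t+1}\ge h_t+n\rho_0$. So~\eqref{eq:step} holds with $\lambda\rho_0$ in place of $\Phi^\circ(\lambda)$ and with $\Psi_t=-\lambda h_t^-$. Step 4 is unchanged, and the bound follows. The last claim holds because $\Phi(\lambda)/\lambda\to\rho^*$ as $\lambda\to\infty$, with equality for every $\lambda$ if $\Sigma=0$.
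\end{proof}

\begin{remark}
Take $A=Q=\frac12$, $B_j=R_j=1$ and $\Sigma=0$, with the same coefficients for the mean. Then $P=\frac23$, $K_1=K_2=\frac13$, $F=\frac56$ and $D=\frac23$. Condition~\eqref{eq:cc} fails. Player 1 secures the closed-loop value with $\log_2\frac32\approx0.58$ bits per agent and per step. With a deterministic code she loses at least the price of $\log_2\frac52\approx1.32$ bits.
\end{remark}

\section{Conclusion}\label{sec:conc}

We have computed the large-population value of the undiscounted linear-quadratic zero-sum game in which one player pays for feedback. One matrix program gives the value, the tradeoff between rate and loss, and asymptotically optimal strategies for both players. We have not treated discounted utilities, lower bounds for non-Gaussian hidden noise, or the game in which both players pay for information at the same time.

\begin{thebibliography}{99}

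\bibitem{Basar} T.~Ba\c{s}ar. The Gaussian test channel with an intelligent jammer. \emph{IEEE Trans. Inform. Theory}, 29:152--157, 1983.

\bibitem{BB} T.~Ba\c{s}ar and P.~Bernhard. \emph{$H^\infty$-Optimal Control and Related Minimax Design Problems}. Birkh\"auser, second edition, 1995.

\bibitem{Bhatia} R.~Bhatia. \emph{Positive Definite Matrices}. Princeton University Press, 2007.

\bibitem{BBT} D.~Blackwell, L.~Breiman, and A.~J. Thomasian. The capacities of certain channel classes under random coding. \emph{Ann. Math. Statist.}, 31:558--567, 1960.

\bibitem{CHLT} R.~Carmona, K.~Hamidouche, M.~Lauri\`ere, and Z.~Tan. Linear-quadratic zero-sum mean-field type games: optimality conditions and policy optimization. arXiv:2009.00578, 2020.

\bibitem{CT} T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}. Wiley, second edition, 2006.

\bibitem{Douglas} R.~G. Douglas. On majorization, factorization, and range inclusion of operators on Hilbert space. \emph{Proc. Amer. Math. Soc.}, 17:413--415, 1966.

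\bibitem{KMP} C.~Kawan, A.~S. Matveev, and A.~Yu. Pogromsky. Remote state estimation problem: towards the data-rate limit along the avenue of the second Lyapunov method. \emph{Automatica}, 125:109467, 2021.

\bibitem{KH} V.~Kostina and B.~Hassibi. Rate-cost tradeoffs in control. \emph{IEEE Trans. Automat. Control}, 64:4525--4540, 2019.

\bibitem{MKH} V.~Malik, V.~Kostina, and B.~Hassibi. Rate-cost trade-offs in $H_\infty$ control with initial state uncertainty. arXiv:2609.21270, 2026.

\bibitem{Martins} N.~C. Martins. Finite gain $l_p$ stabilization requires analog control. \emph{Systems Control Lett.}, 55:949--954, 2006.

\bibitem{NE} G.~N. Nair and R.~J. Evans. Stabilizability of stochastic linear systems with finite feedback data rates. \emph{SIAM J. Control Optim.}, 43:413--436, 2004.

\bibitem{OI} K.~Okano and H.~Ishii. Minimum data rate for stabilization of linear systems with parametric uncertainties. arXiv:1405.5932, 2014.

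\bibitem{Rogers} C.~A. Rogers. Covering a sphere with spheres. \emph{Mathematika}, 10:157--164, 1963.

\bibitem{Sims} C.~A. Sims. Implications of rational inattention. \emph{J. Monetary Econ.}, 50:665--690, 2003.

\bibitem{TEM} T.~Tanaka, P.~Mohajerin Esfahani, and S.~K. Mitter. LQG control with minimum directed information: semidefinite programming approach. \emph{IEEE Trans. Automat. Control}, 63:37--52, 2018.

\bibitem{TM} S.~Tatikonda and S.~Mitter. Control under communication constraints. \emph{IEEE Trans. Automat. Control}, 49:1056--1068, 2004.

\bibitem{TSM} S.~Tatikonda, A.~Sahai, and S.~Mitter. Stochastic linear control over a communication channel. \emph{IEEE Trans. Automat. Control}, 49:1549--1561, 2004.

\bibitem{DRIVE} S.~Vargaftik, R.~Ben-Basat, A.~Portnoy, G.~Mendelson, Y.~Ben-Itzhak, and M.~Mitzenmacher. DRIVE: one-bit distributed mean estimation. In \emph{Advances in Neural Information Processing Systems} 34, 2021.

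\end{thebibliography}

\end{document}
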